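# The Value of Options in Proactive Learning: Cost Complexity with $k$ out of $n$ Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proactive learner buys labels from $n$ oracles that differ in cost and noise rate. It is usually measured against the best single oracle, on the view that one oracle is enough once the noise rates are known. We show that this view can be wrong by a polynomial factor, and we determine the exponent. Over classes of at most $2^H$ concepts, the worst-case loss from using only the best $k$ of the $n$ oracles is $H^{g}$ up to logarithmic factors, where $g$ is the largest fraction below $1/k$ with denominator at most $n$. In particular, the best single oracle can cost about $H^{1-1/n}$ times the optimum. The proof rests on a comparison theorem, tight up to logarithmic factors, for the cost of replacing one set of oracles by another. A polynomial gain from combining two oracles already occurs for sparse linear separators.

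**Keywords:** Proactive Learning, Active Learning, Bounded Noise, Query Complexity

## 1 Introduction

### 1.1 How Much Is an Option Worth?

Labels are sold in many grades. A specialist is accurate and expensive, while a crowd worker or a coarse simulation is cheap and only a little better than chance. Proactive Learning [Donmez & Carbonell, 2008] lets the learner pick a grade for every query. The basic question about the model is what this freedom buys. Can a learner with several oracles do substantially better than an active learner that is handed the best one?

[Yang & Carbonell, 2009] gave the first cost complexity bounds for the model. Let oracle $j$ have cost $c_j$ and noise rate at most $(1-\beta_j)/2$. Repeating a query, as in [Kääriäinen, 2006], produces a reliable label for about $c_j/\beta_j^2$. Their reduction feeds such labels to a realizable active learner, and it pays about $n\min_j c_j/\beta_j^2$ per label. They regard the case of known noise rates as trivial, to be settled by ranking the oracles and taking the first. If so, having several oracles would add only the problem of finding the best.

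Combining oracles is known to help when a cheap labeler is right in some regions and systematically wrong in others [Zhang & Chaudhuri, 2015]. In our lower bounds no oracle has a specialty. Each is a uniformly noisy copy of the same target, with a known noise rate.

We show that even then the oracles cannot be ranked. Let $G(n,k,H)$ be the largest factor by which the best $k$ of $n$ oracles can be more expensive than all $n$, over classes of at most $2^H$ concepts. Our main result, Theorem 4, is

$$G(n,k,H)=\tilde\Theta\big(H^{g(n,k)}\big),\qquad g(n,k)=\frac{T}{kT+1},\quad T=\Big\lfloor\frac{n-1}{k}\Big\rfloor, \tag{1}$$

where the hidden factors are powers of $\ln H$, uniformly in $n$ and $k$. It has three consequences.

- Two oracles can be about $\sqrt H$ times cheaper than either alone, and $n$ oracles about $H^{1-1/n}$ times cheaper than any one of them.
- No fixed number of oracles is enough. There are sets of $k+1$ oracles from which none can be dropped without losing a factor of about $H^{1/(k+1)}$.
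- Every set of oracles contains at most $\lceil\log_2H\rceil$ that are within a factor $O(\ln H)$ of the whole set, for all such classes at once.

The reason is that an answer with margin $\beta$ is not always worth $\beta^2$ clean labels. That rule is correct for interactive communication with feedback [Braverman & Mao, 2015]. In query complexity, however, [Gavinsky et al., 2019] observed that many weak answers are an unusually cheap way to produce a string slightly correlated with the input. [Ben-David & Blais, 2020] used such a string as an address into a table, and our hard classes borrow this device. In their model an answer costs exactly $\beta^2$. At those prices the noisiest oracle alone is nearly optimal (see Theorem 1), so the question of combining oracles hardly arises. Our constructions use exponentially large instance spaces. This is consistent with [Pednekar & Podder, 2026], who show that for yes/no problems the advantage of weak answers is at most logarithmic in the number of points.

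To prove (1) we need the worth of weak answers when the whole concept must be learned, a lower bound against arbitrary mixtures of oracles, and the solution of the covering problem that results.

Section 2 defines the model. Section 3 shows how any set of oracles can imitate any other. Section 4 shows that this imitation is optimal up to logarithmic factors. Section 5 combines the two to prove (1), and treats the PAC goal and sparse linear separators. Section 6 lists the remaining questions.

## 2 Formal Definition of the Value of Options

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\{\pm1\}$, with $2\le|\mathcal F|\le2^H$ for an integer $H\ge2$. Let $f^*\in\mathcal F$ be the target. A *menu* $O$ is a finite list of oracles. Oracle $j$ has a cost $c_j>0$, a *margin* $\beta_j\in(0,1]$, and a *price*

$$\rho_j=c_j/\beta_j^2 .$$

Queried at $x$, it returns $f^*(x)$ with probability $(1+\beta_j(x))/2$, independently each time, where $\beta_j(x)\ge\beta_j$ is unknown. This is the non-persistent bounded noise of [Yang & Carbonell, 2009]. The noise is *uniform* if $\beta_j(x)=\beta_j$ everywhere. Our algorithms tolerate bounded noise, and our lower bounds use only uniform noise.

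The learner knows $\mathcal F$ and all pairs $(c_j,\beta_j)$. It may query any point, as it can when unlabeled data are unlimited. The *cost complexity* $C(\mathcal F,O)$ is the infimum of the budgets $B$ for which some randomized learner spends at most $B$ on every sequence of answers, and outputs $f^*$ with probability at least $2/3$ for every target and every admissible noise. For $1\le k<n$, the value of options is

$$G(n,k,H)=\sup_{\mathcal F,\ |O|=n}\ \ \min_{O'\subset O,\ |O'|=k}\ \frac{C(\mathcal F,O')}{C(\mathcal F,O)} .$$

We will see that one answer of margin $\beta_j$ can be replaced by about $\kappa_H(\beta_j/\beta_i)$ answers of margin $\beta_i$, where

$$\kappa_H(r)=\begin{cases}r^2,& r\ge1,\\ r,&1/H\le r\le1,\\ Hr^2,& r\le1/H.\end{cases}$$

Accordingly, define the *exchange rate* for replacing a menu $O$ by a menu $O'$ as

$$\Gamma_H(O',O)=\max_{j\in O}\ \min_{i\in O'}\ \frac{c_i\,\kappa_H(\beta_j/\beta_i)}{c_j}. \tag{2}$$

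For $\beta\le1/2$, the Kullback–Leibler divergence between answers with means $\beta$ and $-\beta$ is

$$\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2. \tag{3}$$

## 3 Substitution based Proactive Learner

We run a learner **A** designed for $O$ and answer its queries with oracles from $O'$. Some answers need a reliable label. A union bound over all queries would cost the logarithm of their number, which can be of order $H$. We avoid this with an asymmetric sequential test [Wald, 1945] of a predicted label.

Let $h$ be the majority vote of the functions in $\mathcal F$ that agree with all labels returned by the test so far. This is the Halving predictor [Littlestone, 1988]. The test has a global allowance $P$.

```
Verify(x, i)
1. Abort if the prices of all calls, including this one, sum to more than P
2. a ← ⌈ln(100H)/β_i⌉,  b ← ⌈ln(100P/ρ_i)/β_i⌉,  S ← 0
3. do
4.     Query Oracle i at x, get y, and let S ← S + y·h(x)
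5. while −b < S < a
6. Output h(x) if S = a and −h(x) otherwise; update h
```

**Lemma 1.** *With probability at least $0.98$, Verify never returns a wrong label. The expected cost of its calls, up to and including the first wrong one, is at most $4P\ln(100H)$.*

*Proof.* Consider only those calls. At most $H$ of them have $h(x)\ne f^*(x)$, because each such call needs at least two consistent functions, and each corrected prediction halves their number.

A walk with drift at least $\beta$ ever moves a distance $a$ against its drift with probability at most $\big(\frac{1-\beta}{1+\beta}\big)^a\le e^{-\beta a}$. So a wrong prediction is accepted with probability at most $1/(100H)$, and a right one is rejected with probability at most $\rho_i/(100P)$. These sum to at most $0.02$.

By Wald's identity, a call with a right prediction costs at most $c_ia/\beta_i\le2\rho_i\ln(100H)$ in expectation. A call with a wrong prediction costs at most

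$$c_ib/\beta_i\le2\rho_i\ln(100P/\rho_i)\le2\rho_i\ln(100H)+2P/H .$$

The total is at most $2P\ln(100H)+2P$. □

When **A** queries oracle $j$ at $x$, we answer as follows.

```
Substitute(x, j)
Let i ∈ O' attain the minimum in (2) for j, and let r = β_j/β_i
1. if 1/H ≤ r ≤ 1:
       with probability r output an answer of Oracle i, else a fair coin
2. if r > 1 and β_j ≤ 1/2:
       add answers of Oracle i until the sum reaches ±⌈2r⌉; output its sign
3. if r < 1/H and 800Hβ_j² < 1:
       draw y ∈ {±1} with mean β_j·h(x);
       then call Verify(x, i) with probability 800Hβ_j²; output y
4. in all other cases: output Verify(x, i)
```

Case 3 invents an answer and occasionally audits the predictor, as in label efficient prediction [Cesa-Bianchi et al., 2005].

**Theorem 1.** $\exists K_1\in(0,\infty)$ *such that for all menus $O,O'$ and all classes with $|\mathcal F|\le2^H$,*

$$C(\mathcal F,O')\le K_1\ln H\cdot\Gamma_H(O',O)\cdot C(\mathcal F,O).$$

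*Proof.* Write $\Gamma=\Gamma_H(O',O)$. Taking the most frequent output of a constant number of runs gives a learner **A** for $O$ with failure probability at most $0.1$ and budget $B=O(C(\mathcal F,O))$. Let Process I be the simulation with a Verify that always returns the truth and never aborts. Let Process II be the same, except that Case 3 draws $y$ with mean $\beta_jf^*(x)$.

We first prove correctness. In Process II the answers are independent, with margins that depend only on $j$ and $x$. The margin is clearly at least $\beta_j$ in Cases 1, 3 and 4. In Case 2, with $a=\lceil2r\rceil$, the gambler's ruin formula gives the margin

$$\tanh\big(a\operatorname{artanh}\beta_i(x)\big)\ge\tanh(2\beta_j)\ge\beta_j .$$

Thus **A** sees admissible noise in Process II, and fails with probability at most $0.1$.

In Process I at most $H$ audits find a wrong prediction. Summing over the queries in Case 3,

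$$\mathbb E\sum 800H\beta_j^2\,\mathbf 1[h(x)\ne f^*(x)]\le H .$$

By (3) and the chain rule, the divergence of Process I from Process II is at most $1/200$. By Pinsker's inequality, **A** fails in Process I with probability at most $0.15$.

We then bound the cost. Case 1 makes $r$ queries in expectation. By Wald's identity and the subadditivity of $\tanh$, Case 2 makes

$$a\tanh\big(a\operatorname{artanh}\beta_i(x)\big)/\beta_i(x)\le a^2\le9r^2$$

queries in expectation. So these two cases have total expected cost at most $9\Gamma B$.

Since $\rho_i=c_ir^2/\beta_j^2$, the expected price passed to Verify in Case 3 or 4 is at most $800c_i\kappa_H(r)\le800\Gamma c_j$. With $P=80000\,\Gamma B$, Markov's inequality shows that Process I exceeds the allowance with probability at most $0.01$.

The real simulation coincides with Process I until Verify errs or aborts. By Lemma 1, its expected cost until then is at most $9\Gamma B+4P\ln(100H)$. Halt it before it spends more than $100$ times this amount. It fails with probability at most $0.15+0.01+0.02+0.01<1/3$. □

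## 4 Key based Proactive Learner

We now build, for a given margin $\gamma$, a class on which an oracle of that margin is as hard to replace as Theorem 1 allows.

Throughout this section $D$ is an integer larger than a suitable absolute constant $D_0$, and $\lambda=\ln D$. Call a menu *$D$-moderate* if it has at most $2^{D/100}$ oracles and all its margins are at least $2^{-D/100}$. Fix such a menu $O'$, an integer $m$ with $2\le m\le D^3$, and $\gamma\in[2^{-D/100},1]$. Put

$$\ell=\lceil192\lambda/\gamma^2\rceil,\qquad V=10^{-7}m/\lambda .$$

A *pattern* $s\in[m]^\ell$ marks one cell in each row of an $\ell\times m$ grid. A *key* is a matrix $z\in\{\pm1\}^{\ell\times m}$. It *opens* $s$ if

$$\sum_{a=1}^{\ell}\Big(z_{a,s(a)}-\frac1m\sum_{b=1}^m z_{a,b}\Big)\ \ge\ \frac{\gamma\ell}{2}. \tag{4}$$

A *lock* is a class $\{f_\theta:\theta\in\Theta\}$ in which every $\theta$ has a pattern $s_\theta$. Its instance space consists of the grid cells and finitely many *guarded* points, each carrying a key. The function $f_\theta$ is positive on the cells marked by $s_\theta$, negative on the other cells, and negative on every guarded point whose key does not open $s_\theta$.

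In the *standard lock*, $\Theta=\{0,1\}^D$ and the guarded points are all pairs $(z,i)$ with $i\in[D]$. Such a point is positive exactly when $z$ opens $s_\theta$ and $\theta_i=1$. Every pattern is opened by its own matrix of labels, so these $2^D$ functions are distinct.

```
KeyLearner (uses one oracle, of margin γ)
1. Query every grid cell once, and let z be the matrix of answers
2. for i = 1, ..., D
3.     Query (z, i) ⌈6λ/γ²⌉ times, and estimate θ_i by majority
4. Output the estimate of f_θ
```

Step 1 learns almost nothing about any one row, yet its answers form a working key. A more reliable oracle supplies its information in larger pieces, which are worth less in the sum (4). We measure the worth of a query of margin $\beta$ by

$$\mathrm{val}(\beta)=\frac{\gamma^2}{\kappa_D(\gamma/\beta)}=\max\Big\{\min(\beta^2,\gamma\beta),\ \frac{\beta^2}{D}\Big\}. \tag{5}$$

Below, $\beta_t$ denotes the margin of the oracle used in the $t$th query.

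**Theorem 2.** *The patterns of the standard lock can be chosen so that:*

*(a) KeyLearner makes at most $200(m+D)\lambda/\gamma^2$ queries and fails with probability at most $1/D$.*

*(b) Every learner that uses $O'$ and identifies each target with probability at least $2/3$ has $\sum_t\mathrm{val}(\beta_t)>V$ on some sequence of answers.*

We need three lemmas. Call a deterministic learner *thrifty* if it uses $O'$ and always has $\sum_t\mathrm{val}(\beta_t)\le V$. By (5), it satisfies

$$\sum_t\min(\beta_t^2,\gamma\beta_t)\le V,\qquad \sum_t\beta_t^2\le DV\le D^4. \tag{6}$$

We first study it in the *closed world*, where the noise is uniform and all guarded points are negative.

Let $s$ be uniform on $[m]^\ell$, and fix a row $a$. For $b\in[m]$, let $v_b$ be the likelihood of the answers seen in that row if $s(a)=b$. Let $v_0$ be their likelihood if no cell of the row were marked, and put $|v|=\sum_{b=1}^m v_b$. The posterior of $s$ is a product over rows, with $\pi_a(b)=v_b/|v|$. For $\eta\in(0,1/2]$ define

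$$X_b=(v_b-v_0,\ \eta v_0)\in\mathbb R^2,\qquad \Phi(v)=\sum_{b=1}^m\big(\|X_b\|-\eta v_0\big),\qquad \Psi_a^\eta=\min\Big\{1,\frac{\Phi(v)}{|v|}\Big\}.$$

This potential is nonnegative and starts at zero. It is quadratic in small changes of the posterior and linear in large ones. Let $U$ be the uniform distribution on $[m]$.

**Lemma 2.** *(i) A query of margin $\beta$ raises $\sum_a\Psi_a^\eta$ by at most $\frac{16}{m}\min(\beta,\beta^2/\eta)$ in conditional expectation.*

*(ii) $\|\pi_a-U\|_1\le2\Psi_a^\eta+8\eta$.*

*(iii) $\mathrm{KL}(\pi_a\|U)\le(36+16\ln m)\,\Psi_a^{1/2}$.*

*Proof.* Put $u=mv_0/|v|$ and $\Delta=\sum_b|v_b-v_0|/|v|$, so that $\Delta\ge|u-1|$. Then $\Phi(v)/|v|\ge\Delta-\eta u\ge u/2-1$. Hence

$$\Psi_a^\eta<1\quad\Longrightarrow\quad u<4\ \text{ and }\ \Delta\le\Psi_a^\eta+4\eta. \tag{7}$$

Since $\|\pi_a-U\|_1$ is at most $2$ and at most $\Delta+|u-1|\le2\Delta$, this proves (ii).

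For (i), only a query to a cell $(a,b)$ with $\Psi_a^\eta<1$ can raise the sum. Let $p_y=(1+\beta y)/2$. The answer $y$ multiplies $v_b$ by $p_y$ and every other coordinate, including $v_0$, by $p_{-y}$. Call the result $v^y$. The answer has probability $|v^y|/|v|$, so the new potential has expectation at most $\sum_y\Phi(v^y)/|v|$. By homogeneity, all terms of $\sum_y\Phi(v^y)-\Phi(v)$ cancel except

$$J=\sum_{y=\pm1}\big\|p_yX_b+\beta yv_0\,(1,-\eta)\big\|-\|X_b\| .$$

The triangle inequality gives $J\le3\beta v_0$. If $\beta\le\eta$ and $v_0>0$, we use instead

$$\|A+E\|\le\|A\|+\frac{\langle A,E\rangle}{\|A\|}+\frac{\|E\|^2}{2\|A\|}$$

with $A=p_yX_b$. The linear terms cancel, and $\|X_b\|\ge\eta v_0$. Therefore

$$J\le\frac{\beta^2v_0^2(1+\eta^2)}{2\eta v_0}\cdot\frac4{1-\beta^2}\le\frac{4\beta^2v_0}{\eta}.$$

In all cases $J\le4v_0\min(\beta,\beta^2/\eta)$. By (7), $v_0/|v|<4/m$, which gives (i).

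For (iii), take $\eta=1/2$. The $b$th term of $\Phi$ is at least

$$\frac{(v_b-v_0)^2}{|v_b-v_0|+v_0}\ge\frac12\big(\sqrt{v_b}-\sqrt{v_0}\big)^2,$$

with $0/0$ read as $0$. So the unit vector $\sqrt{\pi_a}$ lies within squared distance $2\Phi(v)/|v|$ of the line spanned by $\sqrt U$. Their inner product $\chi\in[0,1]$ thus satisfies $1-\chi^2\le2\Phi(v)/|v|$, and

$$\|\sqrt{\pi_a}-\sqrt U\|^2=2-2\chi\le2(1-\chi^2)\le4\Psi_a^{1/2}.$$

Finally, $x\ln x-x+1\le(9+4\ln m)(\sqrt x-1)^2$ on $[0,m]$. Indeed, the left side is at most $(x-1)^2$ for $x\le4$, and at most $x\ln m$ for $x>4$. Averaging this over $x=m\pi_a(b)$ proves (iii). □

A *transcript* $\omega$ lists points, oracles and answers. Let $L_\omega(s)$ be the likelihood of its answers in the closed world, and let $\bar L_\omega$ be the average of this over all patterns. When $\bar L_\omega>0$, put $R(\omega,s)=L_\omega(s)/\bar L_\omega$. Call $(\omega,s)$ *good* if

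$$R(\omega,s)\le2^{D/4}\qquad\text{and}\qquad\sum_{t:\ \text{the key of query }t\text{ opens }s}\beta_t^2\ \le\ \frac1D. \tag{8}$$

These notions do not depend on the learner.

**Lemma 3.** *Let $s$ be uniform, and run a thrifty learner in the closed world. Then $(\omega,s)$ is good with probability at least $0.97$.*

*Proof.* By Lemma 2(i), Lemma 2(iii) and (6),

$$\mathbb E\ln R=\mathbb E\sum_a\mathrm{KL}(\pi_a\|U)\le84\lambda\cdot\frac{32DV}{m}\le3\cdot10^{-4}D .$$

The negative part of $\ln R$ has expectation at most $\mathbb E[1/R]\le1$. By Markov's inequality, the first condition in (8) fails with probability at most $0.01$.

Now take $\eta=\gamma/64$. Lemma 2(i) and (6) give $\mathbb E\sum_a\Psi_a^\eta\le1024V/(m\gamma)$. Since $\gamma\ell/16\ge12\lambda/\gamma$, the final transcript has $\sum_a\Psi_a^\eta\le\gamma\ell/16$ with probability at least $0.99$.

Condition on such a transcript. By Lemma 2(ii), for every key the left side of (4) has posterior mean at most

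$$\sum_a\|\pi_a-U\|_1\le\gamma\ell/8+\gamma\ell/8=\gamma\ell/4 .$$

It is a sum of $\ell$ independent terms, each confined to an interval of length $2$. By Hoeffding's inequality, the key opens $s$ with probability at most $e^{-\gamma^2\ell/32}\le D^{-6}$. By (6), the sum in (8) then has conditional expectation at most $D^{-2}$. It exceeds $1/D$ with probability at most $1/D\le0.01$. □

There may be far more than $2^D$ patterns. We therefore pass to a small family that looks like the full one to every thrifty learner, in the manner of channel resolvability [Han & Verdú, 1993]. By (6), a thrifty learner makes at most $M=D^42^{D/50}$ queries. Let $Q_\omega(s)=R(\omega,s)\,\mathbf 1[(\omega,s)\text{ is good}]$. Call a lock *typical* if $|\Theta|\ge2^D$ and every transcript of length at most $M$ with $\bar L_\omega>0$ satisfies

$$\frac1{|\Theta|}\sum_\theta Q_\omega(s_\theta)\ \ge\ \frac1{m^\ell}\sum_sQ_\omega(s)-0.01. \tag{9}$$

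**Lemma 4.** *Statement (b) of Theorem 2 holds for every typical lock.*

*Proof.* A learner violating (b) is a mixture of thrifty learners. It suffices to show that each of them fails with probability above $1/3$ when $\theta$ is uniform and the noise is uniform.

Run it first in the closed world. The numbers $\bar L_\omega$ sum to one over its complete transcripts. Multiply (9) by $\bar L_\omega$ and sum. Lemma 3 then shows that $(\omega,s_\theta)$ is good with probability at least $0.96$. Each transcript leads to one output, so the probability of being good and correct is at most $2^{D/4}/|\Theta|\le0.01$. Hence, with probability at least $0.95$, the output is wrong and the sum in (8) is at most $1/D$.

Now fix $\theta$, and stop the learner just before a query that would take this sum above $1/D$. Until then the real and closed worlds differ only on queries whose keys open $s_\theta$. Their squared margins total at most $1/D$. By (3), the two laws of the stopped transcript have divergence at most $4/D$.

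The event that the learner is never stopped and gives a wrong output is determined by the stopped transcript. By Pinsker's inequality, its probability in the real world, averaged over $\theta$, is at least $0.95-\sqrt{2/D}>1/3$. □

*Proof of Theorem 2.* We first prove (a), for any choice of patterns. For the key of Step 1, the terms of (4) are independent and lie in $[-2,2]$. Each has mean at least $2\gamma(1-1/m)\ge\gamma$. By Hoeffding's inequality, the key fails to open $s_\theta$ with probability at most $e^{-\gamma^2\ell/32}\le D^{-6}$. If it opens, each majority in Step 3 is wrong with probability at most $D^{-3}$. The number of queries is $\ell m+D\lceil6\lambda/\gamma^2\rceil$, which is within the stated bound.

For (b), draw the $2^D$ patterns independently and uniformly. Since $0\le Q_\omega\le2^{D/4}$, Hoeffding's inequality shows that a given transcript violates (9) with probability at most $\exp(-2\cdot10^{-4}\,2^{D/2})$.

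We have $\ell m\le M$, so each entry of a transcript is described by $O(M)$ bits. There are thus at most $\exp(O(M^2))\le\exp(2^{D/20})$ transcripts. By the union bound the lock is typical with probability at least $0.9$, and Lemma 4 applies. □

To convert (b) into a cost bound, let $\gamma=\beta_j$ be the margin of an oracle with price $\rho_j$. Suppose every oracle $i$ in a sub-menu $O''\subseteq O'$ has $c_i\kappa_D(\beta_j/\beta_i)\ge\Gamma c_j$. By (5) this says $c_i\ge\Gamma\rho_j\,\mathrm{val}(\beta_i)$. So the lock $\mathcal F$ satisfies

$$C(\mathcal F,O'')\ \ge\ \Gamma\rho_jV=10^{-7}\,\Gamma\rho_jm/\lambda. \tag{10}$$

**Theorem 3.** $\exists K_2\in(0,\infty)$ *such that for $H>D_0$ and any two $H$-moderate menus $O,O'$, some class with $|\mathcal F|=2^H$ has*

$$C(\mathcal F,O')\ \ge\ \frac{K_2}{\ln^2H}\cdot\Gamma_H(O',O)\cdot C(\mathcal F,O).$$

*Proof.* Let $j$ attain the maximum in (2). Apply Theorem 2 with $D=m=H$ and $\gamma=\beta_j$. Part (a) gives $C(\mathcal F,O)\le400\rho_jH\ln H$. Compare this with (10). □

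Note that $\rho N$, where $N$ is the realizable query complexity, is not the right benchmark even for a single oracle of price $\rho$. With $D=m=H$ and $\gamma=1/H$, a noise-free query has value $1/H$, so $N=\Omega(H^2/\ln H)$. Yet KeyLearner pays only $O(\rho H\ln H)$.

## 5 Aggregation of Oracles

Substituting a noisier oracle $i$ for oracle $j$ multiplies the cost by $\rho_i/\rho_j$. Substituting a much more reliable one multiplies it by $H\rho_i/\rho_j$. On a logarithmic scale the prices therefore wrap around a circle, and choosing $k$ oracles becomes a covering problem on that circle.

**Lemma 5.** *Any nonempty set of at most $n$ points in $\mathbb R/\mathbb Z$ has a subset of at most $k$ points such that every point $a$ of the set has a chosen point $a'$ with $(a'-a)\bmod1\le g(n,k)$.*

*Proof.* We use a rotation number argument. Write $g=g(n,k)$, and lift the set to a periodic set $A\subset\mathbb R$. For $a\in A$, let $\sigma(a)$ be the largest point of $A$ strictly below $a-g$. Choosing $a$ serves every point of $A$ in $(\sigma(a),a]$.

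The map $\sigma$ commutes with integer shifts, so it acts on the original points and has a cycle. Thus $\sigma^q(a)=a-p$ for some $a\in A$ and positive integers $p$ and $q\le n$. Each step is longer than $g$, so $p/q>g$.

If $kp<q$, then $kp+1\le n$ and hence $p\le T$. This would give $p/q\le p/(kp+1)\le g$, a contradiction. Therefore $\sigma^{kq}(a)=a-kp\le a-q$. One of these $q$ successive applications of $\sigma^k$ must have $\sigma^k(b)\le b-1$. The points $b,\sigma(b),\dots,\sigma^{k-1}(b)$ then serve a whole period. □

**Theorem 4.** $\exists K_3,K_4\in(0,\infty)$ *such that for all $1\le k<n$ and $H\ge2$,*

$$K_3\,\frac{H^{g(n,k)}}{\ln^4H}\ \le\ G(n,k,H)\ \le\ K_4\,H^{g(n,k)}\ln H .$$

*The $k$ oracles in the upper bound depend only on the menu and on $H$.*

*Proof.* We first prove the upper bound. Let $\varphi(i,j)$ equal $\rho_i/\rho_j$ if $\beta_i\le\beta_j$, and $H\rho_i/\rho_j$ otherwise. Then $c_i\kappa_H(\beta_j/\beta_i)/c_j\le\varphi(i,j)$.

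Suppose $j'\ne j$ has both $\beta_{j'}\le\beta_j$ and $\rho_{j'}\le\rho_j$, or has $H\rho_{j'}\le\rho_j$. In either case $\varphi(i,j)\le\varphi(i,j')$ for all $i$, so whichever oracle serves $j'$ also serves $j$. Remove such oracles $j$ one at a time.

The remaining prices are distinct and differ by factors less than $H$, and a higher price goes with a smaller margin. With $a_j=\log_H\rho_j$, this means

$$\varphi(i,j)=H^{(a_i-a_j)\bmod1}.$$

Lemma 5 gives a sub-menu $O'$ of at most $k$ oracles with $\Gamma_H(O',O)\le H^{g(n,k)}$. Theorem 1 finishes the upper bound.

We then prove the lower bound. Since $G\ge1$ and $g(n,k)<1/k$, we may assume that $H$ is large and $k\le\log_2H$. Put

$$T_0=\min\{T,\lfloor(\log_2H)/k\rfloor\},\qquad n_0=kT_0+1,\qquad D=\lfloor H/n_0\rfloor .$$

If $T_0=T$, then $T_0/n_0=g(n,k)$. Otherwise $n_0\ge\frac12\log_2H$, and $g(n,k)-T_0/n_0\le1/(kn_0)\le2/\log_2H$. In both cases

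$$H^{T_0/n_0}\ge H^{g(n,k)}/4. \tag{11}$$

Let $O$ consist of $n_0$ oracles with

$$\beta_j=D^{-j},\qquad\rho_j=D^{j/n_0},\qquad j=1,\dots,n_0 .$$

Since $n_0\le1+\log_2H$, this menu is $D$-moderate. Padding it to $n$ oracles with duplicates changes nothing. By the definition of $\kappa_D$,

$$c_i\kappa_D(\beta_j/\beta_i)/c_j=D^{((i-j)\bmod n_0)/n_0}. \tag{12}$$

For each $j$, take the lock of Theorem 2 for this menu, with $\gamma=\beta_j$ and $m=m_j=\lceil D^2/\rho_j\rceil$. Then $D\le m_j\le D^2$ and $D^2\le\rho_jm_j\le2D^2$. Let $\mathcal F$ be the product of the $n_0$ locks, on the disjoint union of their instance spaces, so that $|\mathcal F|\le2^H$. Running KeyLearner on lock $j$ with oracle $j$, for every $j$, fails with probability at most $n_0/D\le1/3$. Hence

$$C(\mathcal F,O)\le600\,n_0D^2\lambda .$$

Any choice of $k$ oracles leaves out at least $k(T_0-1)+1$ of the $n_0$, in at most $k$ cyclic runs. Some run has length at least $T_0$. Its first oracle $j$ has $(i-j)\bmod n_0\ge T_0$ for every chosen $i$.

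A learner for $\mathcal F$ yields one for lock $j$, by fixing the other components and simulating their answers. By (10) and (12), it needs a budget of at least $10^{-7}D^{2+T_0/n_0}/\lambda$. Therefore

$$G(n,k,H)\ \ge\ \frac{10^{-7}D^{T_0/n_0}}{600\,n_0\lambda^2}.$$

Now use $D\ge H/(2n_0)$, $n_0\le1+\log_2H$ and (11). □

Both halves carry over to the PAC goal of [Yang & Carbonell, 2009], with unlimited unlabeled data. The proof of Theorem 1 simulates an arbitrary learner, whatever its goal, and adds at most $0.09$ to its failure probability.

For the lower bound, the locks in Theorem 4 have $\ell\ge D^2$ and $m\ge D$. Two random patterns agree on at least half of their rows with probability at most $2^\ell m^{-\ell/2}\le2^{-\ell}$. So we may also require that this happens for no pair. Give each grid mass $1/(2n_0)$, spread uniformly, and spread the remaining mass over the guarded points. Distinct concepts then disagree on mass at least $1/(2n_0D^2)\ge1/(2H^2)$. Learning to error $\epsilon=1/(5H^2)$ is therefore the same as identifying the target.

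The classes above were chosen at random. A polynomial gain also occurs for a familiar class, with a polynomial-time learner.

**Theorem 5.** *Let $\ell$ be large and $d=\ell\lceil\ell^{3/4}\rceil$. Let $\mathcal F$ consist of the linear separators $\langle w,x\rangle\ge1/2$, for all $w\in\{0,1\}^d$ with $\ell$ ones. There are a finite pool $\mathcal X\subset\mathbb R^d$ and two oracles such that the cost complexity is $O(\ell\ln\ell)$ with both, and $\Omega(\ell^{5/4}/\ln^{3/2}\ell)$ with either alone.*

*Proof.* Put $D=\ell$, $m=d/\ell$ and $\gamma=\sqrt{192\lambda/\ell}$. Oracle 1 is noise-free with cost $1$. Oracle 2 has margin $\gamma$ and price $\ell^{1/4}$. The pool contains the unit vectors and, for all $z\in\{\pm1\}^d$ and $S\subseteq[d]$, the point

$$x_{z,S}=z+\Big(\frac1{2\ell}-\frac\gamma2-\bar z\Big)\mathbf 1-4\ell\,\mathbf 1_S,$$

where $\bar z$ is the mean entry of $z$. This point is positive exactly when $\langle w,z\rangle-\ell\bar z\ge\gamma\ell/2$ and $S$ misses the support of $w$. For any arrangement of the coordinates in an $\ell\times m$ grid with one support element per row, the first condition is (4).

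With both oracles, query each unit vector once with Oracle 2. This costs $\ell^{1/4}\gamma^2d=O(\ell\ln\ell)$. As in Theorem 2(a), the answers $z$ satisfy (4) with probability at least $1-\ell^{-6}$. Oracle 1 at $x_{z,S}$ then tells whether $S$ meets the support. Repeated binary search finds the support with $\ell\lceil\log_2d\rceil$ such queries.

With Oracle 2 alone, under uniform noise, each answer carries at most $\gamma^2$ nats. Since $|\mathcal F|\ge2^\ell$, Fano's inequality requires $\Omega(\ell/\gamma^2)$ queries, at a cost of $\Omega(\ell^{5/4})$.

For Oracle 1 alone, fix one grid arrangement. The vectors $w$ with a single one per row form a lock in which every pattern occurs once, so (9) holds trivially. Since $\mathrm{val}(1)=\gamma$, Lemma 4 requires more than $V/\gamma=\Omega(\ell^{5/4}/\ln^{3/2}\ell)$ queries. □

## 6 Future Directions

Theorem 4 determines the exponent but leaves a gap of $\ln^5H$ between its two bounds. Its upper bound uses $H$ only as a mistake bound, so the same proof works with the Littlestone dimension in place of $\log_2|\mathcal F|$. We have not determined whether the same exponents hold in terms of the VC dimension.

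The result concerns the worst class, and for some classes options are worth little. If $|\mathcal F|=2^H$ and $O(H)$ noise-free queries suffice, then Fano's inequality and Theorem 1 show that the oracle of lowest price is within $O(\ln H)$ of optimal. A combinatorial parameter that predicts the value of options for a given class would tell a practitioner when a second oracle is worth hiring.

Finally, our learners know the noise bounds. When these must be learned online, the best single oracle is too weak a benchmark. Theorem 4 suggests the best $\lceil\log_2H\rceil$ oracles in its place. It remains to find out how cheaply a learner can compete with that benchmark when the noise varies across examples.
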